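# On the exact power rate of accompanying laws for maxima of stationary Gaussian sequences and processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_T$ be the maximum of $T$ terms of a stationary Gaussian sequence whose covariance tends to zero. We find the best exponent $\gamma\le1$ for which $P(M_T\le u)$ can be approximated, uniformly in $u$, by accompanying laws $G(u)^T$ with error $T^{-\gamma+o(1)}$. It is the smaller of two dimensions of the spectral measure: the lower local dimension at zero and the lower correlation dimension. In particular, a power rate is possible if and only if the spectral function is Hölder continuous. The same holds for continuous processes, differentiable or not, whose covariance tends to zero and whose spectral density is regular and polynomially bounded below at high frequencies. For all processes with $C^2$ paths and covariance tending to zero, we prove the Hölder criterion for Piterbarg's accompanying law and give an explicit exponent.

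*Keywords: Gaussian maxima, accompanying law, rate of convergence, correction term, spectral measure.*

## 1. Introduction

Let $X(t)$, $t\in\mathbb Z$ or $t\in\mathbb R$, be a stationary Gaussian sequence or a stationary Gaussian process with continuous paths. It has mean zero, variance one, covariance $r$ and spectral measure $\mu$. Throughout we assume that
$$r(t)\to0,\qquad t\to\infty. \tag{1}$$
Denote $M(A)=\sup_AX$ and $M_T=M([0,T))$. For sequences, integrals in time mean sums and frequencies lie on the circle.

The Gumbel law approximates the distribution of $M_T$ very slowly. Piterbarg and Scherbakova [16] argue that it should be replaced by accompanying laws with a power rate. For independent variables they obtain the rate $1/T$. Their model is the following result of Piterbarg [15], which is Theorem 1 in [16]. If $X$ is twice differentiable in mean square, $EX'(0)^2=1$, and $\int_0^\infty|r|^a<\infty$ for some $a>0$, then for *some* $\gamma>0$
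$$\sup_u|P(M_T\le u)-G_R(u)^T|=O(T^{-\gamma}),\qquad G_R(u)=\exp\Big(-\frac{e^{-u^2/2}}{2\pi}\Big)\mathbf 1_{\{u\ge0\}}. \tag{2}$$

We ask which Gaussian processes admit a power rate, what the exponent is, and whether smoothness matters. For a distribution function $G$ put
$$\gamma(G)=\sup\Big\{\gamma\in[0,1]:\ \sup_u|P(M_T\le u)-G(u)^T|=O(T^{-\gamma})\Big\}.$$
Rates faster than $1/T$ are not distinguished. Since $G^T-G^{T+1}\le1/T$, it suffices to consider integer $T$. Our candidate for the best $G$ is a version of the phantom distribution function of [14], [4]:
$$G_*(u)=1-1/\tau(u),\qquad \tau(u)=\min\{T\ge1:\ P(M_T\le u)<e^{-1}\}.$$

The answer involves two averages,
$$v_1(T)=\operatorname{Var}\Big(\frac1T\int_0^TX(t)\,dt\Big),\qquad v_2(T)=\frac1T\int_0^Tr(t)^2dt,$$
and their exponents $d_i=\sup\{\gamma\in[0,1]:v_i(T)=O(T^{-\gamma})\}$. The usual Fejér kernel estimates, applied to $\mu$ and $\mu*\mu$ (compare [18]), give
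$$d_1=1\wedge\liminf_{h\to0}\frac{\log\mu([-h,h])}{\log h},\qquad d_2=\liminf_{h\to0}\frac{\log(\mu\times\mu)\{|\omega-\omega'|\le h\}}{\log h}.$$
If $s(h)$ is the largest mass of an interval of length $h$, the last measure lies between $s(h)^2$ and $2s(h)$. Hence $d_1\ge d_2/2$. Also, $d_2>0$ if and only if the spectral function is *Hölder continuous*, that is, $s(h)=O(h^\alpha)$ for some $\alpha>0$.

In continuous time we use a condition on high frequencies only.

**(S)** *Outside a bounded set, $\mu$ has a $C^\infty$ density $f$ such that $f(\omega)\ge|\omega|^{-2\kappa}$ for some integer $\kappa$, and $|f^{(j)}(\omega)|\le C_j|\omega|^{-j}$ for all $j\ge0$.*

It holds for Matérn and fractional Ornstein–Uhlenbeck processes. It is preserved when any compactly supported measure is added to $\mu$.

**Theorem 1.** *Assume (1), and let $X$ be either a sequence or a continuous process satisfying (S). Then*
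$$\max_G\gamma(G)=\gamma(G_*)=\min(d_1,d_2).$$
*In particular, accompanying laws $G^T$ with a power rate exist if and only if the spectral function is Hölder continuous.*

In Section 2 we derive an asymptotic expansion, and from it Theorem 1 and a correction term. Section 3 compares these with known results. Section 4 treats processes without condition (S) and returns to (2). Section 5 gives examples. Three technical arguments are placed in the Appendix.

## 2. An asymptotic expansion and the best accompanying law

### 2.1. Notation and tools

In this subsection only (1) is assumed. Fix a small $\varepsilon>0$ and put $\delta=\varepsilon^{3/\varepsilon}$. Fix an integer $\ell\ge2$ such that $|r(t)|\le\varepsilon/4$ for $t\ge\ell-1$. Let
$$p=e^{-u^2/2},\qquad Q(T)=P(M_T\le u),\qquad 1\le T\le p^{-1-\varepsilon}.$$
The symbol $\tilde O(b)$ denotes a quantity bounded in modulus by $p^{-C\varepsilon}b$ for all large $u$, uniformly in the time variables, with an *absolute* constant $C$. It absorbs powers of $u$ and constants depending on $\varepsilon$, $\ell$ and $X$. We call $I_j=[j,j+1)$ a block.

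We use the following standard facts; see [12] for the first two and [6] for the third.

*Borell's inequality.* A bounded centred Gaussian process with variances at most $\sigma^2$ satisfies $P(\sup>E\sup+x)\le e^{-x^2/2\sigma^2}$. Apply it to sums of values of $X$. For $k\le3$ blocks at mutual distances at least $\ell-1$, it gives
$$P\big(X\text{ exceeds }(1-10\delta)u\text{ in each of them}\big)=\tilde O(p^k). \tag{3}$$

*Ehrhard's inequality.* For a fixed bounded interval $A$, the function $g(u)=\Phi^{-1}(P(M(A)\le u))$ is concave. Since $g(u)/u\to1$, also $g'(u)\to1$. So for large $u$ the variable $M(A)$ has a right-continuous density $f_A=g'\varphi(g)$, and
$$f_A(u)\sim uP(M(A)>u)=p^{1+o(1)}. \tag{4}$$

*Nelson's inequality.* Let $J_n$ be the projection on the $n$th Wiener chaos, and let $\|\cdot\|$ be the $L^2$ norm. The *correlation* of two closed Gaussian subspaces is the supremum of the correlations of their elements. If it is at most $\sigma$, then events $B,B'$ and variables $Z,Z'$ measurable with respect to the two subspaces satisfy
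$$P(B\cap B')\le(P(B)P(B'))^{1/(1+\sigma)},\qquad |E\,J_nZ\,J_nZ'|\le\sigma^n\|J_nZ\|\,\|J_nZ'\|. \tag{5}$$
Moreover, $\sum_n\sigma^n\|J_n\mathbf 1_B\|^2\le P(B)^{2/(1+\sigma)}$ for $0<\sigma<1$. All moments are equivalent on a fixed chaos, so duality and Hölder's inequality give
$$|Z|\le\sum_i\mathbf 1_{B_i}\quad\Longrightarrow\quad\|J_nZ\|\le C_\varepsilon\sum_iP(B_i)^{1-\varepsilon},\quad n=0,1,2. \tag{6}$$

Following O'Brien [14], put
$$\xi_j=\mathbf 1\{M([j-\ell,j))\le u<M(I_j)\},\qquad\theta=E\xi_0,\qquad N=\sum_{0\le j<T}\xi_j.$$
We call $j$ a *start* if $\xi_j=1$. Two starts differ by more than $\ell$.

An exceedance in $I_0$ implies either a start in $[-\ell,0]$ or another exceedance in $[-2\ell,-\ell)$. Hence $\theta\le P(M_1>u)\le(\ell+1)\theta+\tilde O(p^2)$. Further, if there is no exceedance in $[-\ell,0)$, then $N=0$ is equivalent to $M_T\le u$. Therefore
$$\theta\asymp P(M_1>u)=p^{1+o(1)},\qquad Q(T)=P(N=0)+\tilde O(p). \tag{7}$$

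**Lemma 1.** *Let $0<\gamma\le1$. Suppose that for every small $\varepsilon$, with a suitable $\ell$,*
$$Q(T)=(1-\theta)^T+\tilde O(p^\gamma),\qquad T\le p^{-1-\varepsilon}. \tag{8}$$
*Then $\gamma(G)\ge\gamma$ for every distribution function with $-\log G(u)=\theta(1+\tilde O(p^\gamma))$. This includes $G_*$.*

*Proof.* At $T=\lfloor p^{-1-\varepsilon}\rfloor$ both $Q(T)$ and $(1-\theta)^T$ are $\tilde O(p^\gamma)$. By monotonicity, (8) therefore holds for all $T$. Taking $T=\tau-1$ and $T=\tau$ gives $\tau\theta=1+\tilde O(p^\gamma)$, so $G_*$ has the stated form.

For any such $G$ we have $\sup_T|Q(T)-G(u)^T|=\tilde O(p^\gamma)$. Given a large $T$, choose $u_T$ so that $p^{-1-\varepsilon}=T$. For $u\ge u_T$ the error is at most $T^{-\gamma+O(\varepsilon)}$. For $u<u_T$ both distribution functions are at most $T^{-\gamma+O(\varepsilon)}$. ∎

Let $\mathcal H_j$ be the closed span of the values of $X$ on the window $W_j=[j-\ell,j+1)$. Let $\rho(k)$ be the correlation of $\mathcal H_0$ and $\mathcal H_k$. For the rest of Section 2 we work under the assumptions of Theorem 1. They are used through the next lemma, proved in the Appendix.

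**Lemma 2.** *Under the assumptions of Theorem 1, $\rho(k)\to0$ and $\sum_{|k|\le T}\rho(k)^2\le C_\ell\,Tv_2(2T)$.*

Fix $L>\ell$ such that $\rho(k)\le\delta$ for $|k|\ge L$.

### 2.2. The expansion

Denote
$$R(A)=\prod_{j\in A}(1-\xi_j),\qquad q(t)=ER(\{0,\dots,t-1\}),\qquad c(k)=\operatorname{Cov}(\xi_0,\xi_k),$$
$$b(t)=\sum_{L\le k\le t}c(k),\qquad V_T=\sum_{0\le t<T}b(t),\qquad\rho_k=\max(\rho(k),p^2),\qquad H=\sum_{|k|\le T}\rho_k.$$
We derive a difference equation for $q$ whose error is quadratic in $H$. Fix $t<T$ and let $A=\{0,\dots,t-L\}$, which may be empty. By (3),
$$q(t)-q(t+1)=E\,\xi_tR(A)+\tilde O(p^2). \tag{9}$$

*Resampling.* Given a closed subspace $\mathcal H$, let $Y(s)$ be the projection of $X(s)$ on it, and let $\tilde Y$ be an independent copy of $Y$. The process $X-Y+\tilde Y$ has the law of $X$ and is independent of $\mathcal H$. We call it $X$ *resampled along* $\mathcal H$.

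Suppose the correlation of $\mathcal H$ and $\mathcal H_j$ is at most $\sigma$. Then on $W_j$ the covariance of $Y-\tilde Y$ is dominated, as a quadratic form, by that of $\sqrt2\sigma X$. By Anderson's inequality [12] and Borell's inequality, resampling changes $X$ on $W_j$ by at most $10\sigma u$, except on an event of probability at most $p^{40}$. These exceptional events contribute $O(T^3p^{40})$ to the expectations below, and we omit them.

Let $X^\circ$ be $X$ resampled along $\mathcal H_t$, and mark its functionals by $\circ$. Let $F_j(\sigma)$ be the event that $|M^\circ(I)-u|\le10\sigma u$ for some block $I\subset W_j$. These events are jointly independent of $\xi_t$. By (4) and (5), for $p^2\le\sigma,\sigma'\le4\delta$ and $|j-l|\ge L$,
$$P(F_j(\sigma))=\tilde O(\sigma p),\qquad P(F_j(\sigma)\cap F_l(\sigma'))=\tilde O(\sigma\sigma'p^2). \tag{10}$$

Put $D=\{j\in A:\xi_j\ne\xi_j^\circ\}$. If $j\in D$, then $F_j(\rho_{t-j})$ occurs. In particular,
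$$c(t-j)=E\,\xi_t(\xi_j-\xi_j^\circ)=\tilde O(p^2\rho_{t-j}),\qquad b(t)=\tilde O(p^2H). \tag{11}$$

*Linearization.* Let $A_j=\{l\in A:|l-j|\ge L\}$. Let $B_j$ be the event that $X^\circ$ exceeds $(1-10\delta)u$ in two blocks whose indices lie in $(j-L,j+2L)$ and differ by more than $\ell$. We claim that
$$\Big|R(A)-R^\circ(A)-\sum_{j\in A}(\xi_j^\circ-\xi_j)R^\circ(A_j)\Big|\le C_L\Big(\#\{(j,l)\in D^2:|j-l|\ge L\}+\sum_{j\in A}\mathbf 1_{B_j}\Big). \tag{12}$$

The left side vanishes if $D$ is empty, and it never exceeds $1+|D|$. If $D$ has diameter at least $L$, there are at least $\max(1,|D|-L)$ pairs on the right, so (12) holds.

Otherwise let $i=\min D$ and $K=A\cap(i-L,i+2L)$. We may suppose that $B_i$ fails. Then each of $X$ and $X^\circ$ has at most one start in $K$, and so
$$R(A)-R^\circ(A)=R^\circ(A\setminus K)\sum_{j\in D}(\xi_j^\circ-\xi_j).$$
For $j\in D$ the process $X^\circ$ exceeds $(1-10\delta)u$ in $I_j$, so it has no start in $K\cap A_j$. Thus $R^\circ(A\setminus K)=R^\circ(A_j)$, and the left side of (12) is zero. This proves the claim.

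Multiply (12) by $\xi_t$ and use (3) and (10):
$$E\,\xi_tR(A)=\theta\,ER(A)+\sum_{j\in A}E\,\xi_t(\xi_j^\circ-\xi_j)R^\circ(A_j)+\tilde O(p^3H^2+Tp^3). \tag{13}$$

*Second resampling.* Fix $j\in A$, and let $X^{\circ\circ}$ be $X^\circ$ resampled along $\mathcal H_t^\circ+\mathcal H_j^\circ$. In the first resampling, $X^\circ=\tilde Y$ on $W_t$, so every $\tilde Y(s)$ belongs to $\mathcal H_t^\circ$. Since $X=X^\circ-\tilde Y+Y$, the variable $\xi_t(\xi_j^\circ-\xi_j)$ is measurable with respect to $\mathcal H_t+\mathcal H_t^\circ+\mathcal H_j^\circ$. It is therefore independent of $X^{\circ\circ}$, and
$$E\,\xi_t(\xi_j^\circ-\xi_j)R^{\circ\circ}(A_j)=-c(t-j)\,ER(A_j).$$

For $l\in A_j$, the correlation of $\mathcal H_l^\circ$ and $\mathcal H_t^\circ+\mathcal H_j^\circ$ is at most $\sigma_l=2(\rho_{t-l}+\rho_{j-l})$, because $\rho(t-j)\le\delta$. So replacing $R^\circ$ by $R^{\circ\circ}$ in the $j$th term of (13) costs at most
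$$\theta\sum_{l\in A_j}P\big(F_j(\rho_{t-j})\cap F_l(\sigma_l)\big)=\tilde O(p^3\rho_{t-j}H).$$

Both $ER(A)$ and $ER(A_j)$ differ from $q(t)$ by at most $3L\theta$. From (9), (11) and (13) we now obtain
$$q(t+1)=(1-\theta)q(t)+b(t)q(t)+e(t),\qquad e(t)=\tilde O(p^2+p^3H^2).$$
Hence
$$q(T)=(1-\theta)^T+\sum_{t<T}(1-\theta)^{T-1-t}\big(b(t)q(t)+e(t)\big).$$
Substitute the same formula for $q(t)$ on the right. Put $\bar b=T\max|b|$ and $\bar e=T\max|e|$. The result is $(1-\theta)^T+(1-\theta)^{T-1}V_T$, with error at most $\bar e+\bar b(\bar b+\bar e)$. As $Tp=\tilde O(1)$ and $H\le3T$, this error is $\tilde O(p+Tp^3H^2)$. By Lemma 2, $H^2=\tilde O(T^2v_2(2T))$. Together with (7), this proves the following.

**Proposition 1.** *Under the assumptions of Theorem 1, for $T\le p^{-1-\varepsilon}$,*
$$Q(T)=(1-\theta)^T+(1-\theta)^{T-1}V_T+\tilde O\big(p+(Tp)^3v_2(2T)\big).$$

### 2.3. The correction term

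We show that the size of $V_T$ is determined by the first two chaoses. Below, $N(w)$ denotes $N$ at level $w$ in place of $u$.

**Proposition 2.** *Under the same assumptions, for $T\le p^{-1-\varepsilon}$,*
$$2V_T=\|J_1N\|^2+\tilde O\big((Tp)^2v_2(2T)\big),\qquad\|J_2N\|^2=\tilde O\big((Tp)^2v_2(2T)\big), \tag{14}$$
$$2V_T\ge\|J_1N\|^2+\|J_2N\|^2-\tilde O(p), \tag{15}$$
$$\|J_1N\|=mT\sqrt{v_1(T)}+\tilde O(p),\qquad\text{where } m=m(u)\sim u\theta. \tag{16}$$
*If $Tp\le1$, then also*
$$\int_u^\infty(w-u)\|J_2N(w)\|\,dw\ge\frac{T\theta\,v_2(T)}{6\sqrt{v_2(3T)}}-\tilde O(p\sqrt T). \tag{17}$$

*Proof of (14) and (15).* Put $c_n(k)=E\,J_n\xi_0\,J_n\xi_k$. By Nelson's inequality,
$$|c_n(k)|\le\rho(k)^nc_n(0),\qquad\sum_n\varepsilon^nc_n(0)=\tilde O(p^2). \tag{18}$$
With $0\le i,j<T$ we have
$$2V_T=\sum_{n\ge1}\sum_{|i-j|\ge L}c_n(i-j),\qquad\|J_nN\|^2=\sum_{i,j}c_n(i-j).$$
For $|k|\ge L$, (18) gives $\sum_{n\ge2}|c_n(k)|=\tilde O(p^2\rho(k)^2)$. For $n=1,2$, the pairs with $|i-j|<L$ contribute $\tilde O(Tp^2)$. Now (14) follows from Lemma 2.

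Let $n_0$ be the largest integer with $\varepsilon^{n_0}\ge p^\varepsilon$. Then $\sum_{n\le n_0}c_n(0)=\tilde O(p^2)$. So the pairs with $|i-j|<L$ can be restored for all $n\le n_0$ at a total cost $\tilde O(Tp^2)=\tilde O(p)$. For $|k|\ge L$,
$$\sum_{n>n_0}|c_n(k)|\le(\delta/\varepsilon)^{n_0+1}\sum_n\varepsilon^nc_n(0)=\tilde O(p^5).$$
Thus $2V_T=\sum_{1\le n\le n_0}\|J_nN\|^2+\tilde O(p)$, which gives (15).

*Proof of (16).* On a compact interval $A$, the maximum is a.s. attained at a unique point $t^*$, since $r(t)<1$ for $t\ne0$ [7, Lemma 2.6]. Let $\psi_h(x)=\min(1,(x-u)_+/h)$. Gaussian integration by parts gives
$$J_1\psi_h(M(A))=\int X\,d\nu_h,\qquad\nu_h(\cdot)=E[\psi_h'(M(A));\,t^*\in\cdot\,].$$
Let $h\to0$ along a subsequence. We obtain $J_1\mathbf 1\{M(A)>u\}=\int X\,d\nu_A$, where $\nu_A\ge0$ has mass $f_A(u)$.

The variable $\xi_0$ is a difference of two such indicators. So $J_1\xi_0=\int X\,d\nu$ for a signed measure $\nu$ on the closure of $W_0$. By (4) and (7), $\nu$ has total variation $\tilde O(p)$ and total mass $m\sim u\theta$. We claim that
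$$\Big\|J_1N-\int\nu(da)\int_a^{T+a}X(t)\,dt\Big\|=\tilde O(p). \tag{19}$$

For sequences the difference is zero. For processes, let $\tilde\xi_j$ count the points $t\in I_j$ that lie in the closure of $\{X>u\}$ and have $X\le u$ on $[t-\ell,t]$. Then $0\le\tilde\xi_j-\xi_j\le1$, and the difference vanishes unless both $I_j$ and $I_{j-\ell}$ contain exceedances.

The points just counted do not depend on the position of the blocks. Let $N^s$ be $N$ computed with all blocks shifted by $s\in[0,1]$. Then $|N-N^s|$ is bounded by a sum of $2T$ indicators of probability $\tilde O(p^2)$ and two of probability $\tilde O(p)$. By (6), $\|J_1(N-N^s)\|=\tilde O(p)$. Averaging over $s$ proves (19).

Since $\|\int_a^{T+a}X-\int_0^TX\|\le2|a|$, (16) follows.

*Proof of (17).* Split $[0,T)$ into $O(\sqrt T)$ intervals $A$, each made of at most $\lceil\sqrt T\rceil$ blocks. Put $\bar N(w)=\sum_A\mathbf 1\{M(A)>w\}$. The number of starts in $A$ differs from $\mathbf 1\{M(A)>u\}$ by at most
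$$\sum_{i<j,\ i,j\in A}\xi_i\xi_j+\mathbf 1\{\text{an exceedance in the }\ell\text{ blocks before }A\}.$$
By (3) and (6), for $Tp\le1$,
$$|E(N-\bar N(u))|+\|J_2(N-\bar N(u))\|=\tilde O(T^{3/2}p^2+p\sqrt T)=\tilde O(p\sqrt T). \tag{20}$$
The same bound holds at every level $w\ge u$, with $p$ replaced by $e^{-w^2/2}$.

Let $\psi(x)=(x-u)_+^2$ and $h=r(\cdot-t)$. By the Cameron–Martin formula,
$$E\psi\big(\sup_A(X+zh)\big)=E\,\psi(M(A))\,e^{zX(t)-z^2/2}.$$
Also $\sup_A(X\pm zh)\ge M(A)\pm zh(t^*)$, and $\psi$ is nondecreasing and convex. Take second differences at $z=0$ and apply Fatou's lemma:
$$E\,\psi(M(A))(X(t)^2-1)\ge2E\big[r(t^*-t)^2;\,M(A)>u\big].$$

Integrate over $t\in[-T,2T)$ and sum over $A$. With $Z=\int_{-T}^{2T}(X(t)^2-1)\,dt$, this gives
$$\int_u^\infty(w-u)\,E[\bar N(w)Z]\,dw\ge Tv_2(T)\,E\bar N(u).$$
The variable $Z$ lies in the second chaos, and $\|Z\|^2\le36T^2v_2(3T)$. The Cauchy–Schwarz inequality and (20) yield (17). ∎

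### 2.4. Proof of Theorem 1

Put $\gamma=\min(d_1,d_2)$. Proposition 1, (14) and (16) give
$$Q(T)=(1-\theta)^T+\tilde O(p+p^2T^{2-\gamma}). \tag{21}$$
By Lemma 1, $\gamma(G_*)\ge\gamma$.

Now suppose that $\gamma<\gamma'\le1$ and that some $G$ has error $O(T^{-\gamma'})$. Put $\eta=(\gamma'-\gamma)/5$ and $T_1=\lfloor T^{1-\eta}\rfloor$. At every level where $Q(T)\ge1/2$, eliminating $G$ gives
$$\Lambda:=\log Q(T)-\frac T{T_1}\log Q(T_1)=O(T^{-\gamma'+2\eta}). \tag{22}$$
The right side is $O(T^{-\gamma-3\eta})$. We find a level at which $\Lambda$ is larger.

Take $\varepsilon$ much smaller than $(1-\gamma)\eta$, and start with $p=T^{-1-\eta}$. For $i=1$ or $i=2$ there are arbitrarily large $T$ with $v_i(T)\ge T^{-\gamma-\varepsilon}$.

If $i=1$, then (16) gives $\|J_1N\|\ge T^{-\gamma/2-\eta-O(\varepsilon)}$.

If $i=2$, the same lower bound holds for the integral in (17). By (14), the levels $w$ with $e^{-w^2/2}<p^{1+C'\varepsilon}$ contribute less than half of this bound, provided the absolute constant $C'$ is large. So at one of the remaining levels, $\|J_2N(w)\|\ge T^{-\gamma/2-\eta-O(\varepsilon)}$. We take this level as $u$.

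In both cases $p=T^{-1-\eta+O(\varepsilon)}$ and $Q(T)\to1$. By (15), $V_T\ge T^{-\gamma-2\eta-O(\varepsilon)}$. The remainder in Proposition 1 is at most $T^{-\gamma-3\eta+O(\varepsilon)}$. Hence
$$\log Q(T)-T\log(1-\theta)\ge T^{-\gamma-2\eta-O(\varepsilon)}.$$
On the other hand, (21) at time $T_1$ gives
$$\Big|\frac T{T_1}\log Q(T_1)-T\log(1-\theta)\Big|\le T^{-1+O(\varepsilon)}+T^{-\gamma-2\eta-(1-\gamma)\eta+O(\varepsilon)}.$$
Thus $\Lambda\ge T^{-\gamma-2\eta-O(\varepsilon)}$, which contradicts (22). ∎

The same estimates give the leading correction. Put $\theta_*(u)=P(M_{\lceil u\rceil}\le u<M_{\lceil u\rceil+1})$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $T,u\to\infty$ so that $\lambda=T\theta_*(u)$ stays in a compact subset of $(0,\infty)$. Then for every $\varepsilon>0$,*
$$P(M_T\le u)=e^{-\lambda}+(1+o(1))\,\lambda^2e^{-\lambda}\,v_1(T)\log T+O(T^{-d_2+\varepsilon}).$$

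*Proof.* By (3), $\theta_*=\theta+\tilde O(p^2)$. By (7), $u^2\sim2\log T$. Insert (14) and (16) into Proposition 1. ∎

## 3. Relation to earlier results

For sequences, the classical accompanying law is $\Phi^T$. Put $r_{\max}=\max(0,\sup_{k\ge1}r(k))$. For sufficiently fast decay of $r$, Rootzén [17] bounded its error by $T^{-(1-r_{\max})/(1+r_{\max})}$ up to logarithms. He showed that this order is attained for $m$-dependent sequences; see also [11] and [5]. We can now give the exponent for every sequence satisfying (1).

**Corollary 2.** *For a stationary Gaussian sequence with $r(k)\to0$,*
$$\gamma(\Phi)=\min\Big(\frac{1-r_{\max}}{1+r_{\max}},\ d_1,\ d_2\Big).$$

*Proof.* Write $\alpha$ for the first entry. If $r_{\max}>0$ and $\ell$ is large, then
$$1-\Phi(u)-\theta=P(X(\ell)>u,\ M_\ell>u)=p^{1+\alpha+o(1)}.$$
If $r_{\max}=0$, this probability is $\tilde O(p^2)$. The lower bound on $\gamma(\Phi)$ follows from (21) and Lemma 1.

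Theorem 1 gives $\gamma(\Phi)\le\min(d_1,d_2)$. If $\alpha<\min(d_1,d_2)$, take $T=\lfloor1/p\rfloor$. Then $(1-\theta)^T-\Phi(u)^T=T^{-\alpha+o(1)}$, which dominates the remainder in (21). ∎

For differentiable processes with polynomially decaying $r$ and $r'$, Kratz and Rootzén [10] obtained an explicit exponent in (2), which is at most $1/2$. Section 4 removes this ceiling for $C^2$ paths. Accompanying laws with a power rate are applied to density estimation in [8]. The correction in Corollary 1 is the small-variance form of the random shift found by Mittal and Ylvisaker [13] under strong dependence.

The bounds in [17], [5] and [10] are of first order in the distant covariances. They do not detect the cancellation that leads to $d_2$. Coupling by Gaussian regression is familiar from the Stein–Chen method [5], [2], and hypercontractivity was applied to Gaussian maxima in [3]. The additional steps here are the second resampling and the lower bounds (15) and (17), which together bound $\gamma(G)$ for every $G$.

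## 4. Processes without the spectral condition

### 4.1. Arbitrary continuous paths

Now assume only (1). Put
$$H_*(T)=\sum_{0\le k<T}\ \sup_{[k,k+1]}|r|.$$
If $X$ is twice differentiable in mean square, we may instead take $H_*(T)=1+\int_0^T|r|$.

For $\ell\le t<T$ we have $Q(t)-Q(t+1)=E\,\xi_t\mathbf 1\{M_{t-\ell}\le u\}$. By (3), with the supremum over an empty set equal to $-\infty$,
$$Q(t)-Q(t+1)=\theta Q(t)+\operatorname{Cov}\big(\xi_t,\mathbf 1\{M_{t-2\ell}\le u\}\big)+\tilde O(p^2).$$
We show in the Appendix that, for $\ell$ large enough,
$$\operatorname{Cov}\big(\xi_t,\mathbf 1\{M_{t-2\ell}\le u\}\big)=\tilde O(p^2H_*(T)). \tag{23}$$
Since $Q(\ell)=1-\tilde O(p)$, summation gives
$$Q(T)=(1-\theta)^T+\tilde O(p+Tp^2H_*(T)). \tag{24}$$
Lemma 1 now yields the following. Its last assertion uses Hölder's inequality.

**Theorem 2.** *Let $X$ have continuous paths and satisfy (1). If $H_*(T)=O(T^{1-\beta})$ with $0<\beta\le1$, then $\gamma(G_*)\ge\beta$. In particular, if $X$ is twice differentiable in mean square and $\int_0^\infty|r|^a<\infty$, then $\gamma(G_*)\ge\min(1,1/a)$.*

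For $a>1$ the exponent $1/a$ cannot be increased. Take a spectral density proportional to $|\omega|^{\beta-1}(1+\omega^2)^{-4}$, with $1/a<\beta<1$. Then $r(t)\sim ct^{-\beta}$, condition (S) holds, and $d_1=\beta$. By Theorem 1, $\gamma(G)\le\beta$ for every $G$.

### 4.2. Smooth paths

Let $X$ have $C^2$ paths and $EX'(0)^2=1$. This is slightly more smoothness than (2) requires. Denote
$$\gamma_0=\inf_{t>0}\frac{(1-r(t))^2}{1-r(t)^2-\min(r'(t),0)^2}.$$
As in [19], we consider a normalized residual:
$$\Xi_s(a)=\frac{X(s-a)-r(a)X(s)-\min(r'(a),0)X'(s)}{1-r(a)},\qquad0<a\le\ell+1.$$
This process is independent of $X(s)$. It extends to $a=0$ continuously, both a.s. and in $L^2$. Its variance is the reciprocal of the fraction defining $\gamma_0$. Together with (1), this shows that $0<\gamma_0\le1$.

Let $U_j$ be the number of upcrossings of $u$ in $I_j$, so that $EU_j=p/2\pi$. The difference $U_j-\xi_j$ is nonnegative. It is at most the number of upcrossings $s\in I_j$ preceded by an exceedance in $[s-\ell-1,s)$. At each such upcrossing, $\sup\Xi_s>u$. Rice's formula with weights [1, Ch. 6], Borell's inequality and Hölder's inequality give
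$$0\le\frac p{2\pi}-\theta\le\varphi(u)\,E\big[X'(0)_+;\ \sup\Xi_0>u\big]=\tilde O(p^{1+\gamma_0}). \tag{25}$$

**Theorem 3.** *Let $X$ have $C^2$ paths, with $EX'(0)^2=1$ and $r(t)\to0$.*

1. *If $\int_0^T|r|=O(T^{1-\beta})$ with $0<\beta\le1$, then $\gamma(G_R)\ge\min(\gamma_0,\beta)$. In particular, if $\int_0^\infty|r|^a<\infty$, then (2) holds for every $\gamma<\min(\gamma_0,1/a)$.*
2. *Relation (2) holds for some $\gamma>0$ if and only if the spectral function is Hölder continuous. If it is not Hölder continuous, then $\gamma(G)=0$ for every $G$.*

Statement 1 follows from (24), (25) and Lemma 1. Since $\int_0^T|r|\le T\sqrt{v_2(T)}$, it also gives sufficiency in statement 2. Necessity is proved in the Appendix.

## 5. A scale of dependence

The exponent $\min(d_1,d_2)$ orders the processes of Theorem 1 by how closely their maxima follow those of independent variables. Here are four points of this scale.

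*Integrable covariance.* Then $d_1=d_2=1$, and the error is at most $T^{-1+o(1)}$, however rough the paths are.

*Long memory at frequency zero.* If $r(t)\sim ct^{-\beta}$ with $c>0$ and $0<\beta<1$, then $d_1=\beta<d_2$. By Corollary 1,
$$P(M_T\le u)-e^{-\lambda}\sim\frac{2c\,\lambda^2e^{-\lambda}}{(1-\beta)(2-\beta)}\,\frac{\log T}{T^\beta}.$$
This covers fractional Gaussian noise and fractional Ornstein–Uhlenbeck processes with Hurst index above $1/2$.

*Cyclic long memory.* For the sequence with $r(k)=(1+|k|)^{-\beta}\cos\omega k$, where $\beta>0$ and $0<\omega\le\pi$, we have $d_1=1$ and $d_2=\min(2\beta,1)$. For $\beta\le1/2$, the true exponent is twice the one given by the normal comparison inequality.

*Singular spectrum.* Consider a sequence satisfying (1) whose spectral measure vanishes near zero. Suppose that $\mu([\omega-h,\omega+h])\asymp h^\alpha$ uniformly for $\omega$ in its support. Then the best exponent is the dimension $\alpha$ of the spectrum.

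We have not determined the exact exponent for processes violating (S), such as band-limited ones, and we do not claim that $\gamma_0$ is always sharp. Covariances that do not tend to zero are not treated here.

## 6. Appendix

### 6.1. Proof of Lemma 2

By (1), $\mu$ has no atoms, so all finite-dimensional distributions of $X$ are nondegenerate. For sequences this gives $\rho(k)\le C_\ell\max_{|j|\le\ell}|r(k+j)|$, and the lemma follows.

Now assume (S). Let $\nu$ be a finite signed measure on the closure of $W_0$, and put $\|\nu\|_{-\kappa}^2=\int|\hat\nu|^2(1+\omega^2)^{-\kappa}d\omega$. For a large fixed $\Omega$,
$$\operatorname{Var}\int X\,d\nu\ge\int_{|\omega|>\Omega}|\hat\nu|^2|\omega|^{-2\kappa}d\omega\ge c_\ell\|\nu\|_{-\kappa}^2.$$
Suppose the second inequality failed. Then there would be measures $\nu_n$ of norm one for which the middle term tends to zero. Their transforms are entire and locally uniformly bounded, because the supports lie in a fixed interval. Any locally uniform limit vanishes for real $|\omega|>\Omega$, and hence everywhere. This forces $\|\nu_n\|_{-\kappa}\to0$ along a subsequence, a contradiction.

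For large $k$ put
$$a_k=\max_{j\le2\kappa}\ \sup_{|t-k|\le\ell+3}|r^{(j)}(t)|.$$
Multiply the kernel by smooth cutoffs and use Sobolev duality in each variable:
$$\Big|\iint r(k+t-s)\,\nu(ds)\nu'(dt)\Big|\le C_\ell a_k\|\nu\|_{-\kappa}\|\nu'\|_{-\kappa}.$$
So $\rho(k)\le C_\ell a_k$.

It remains to bound $a_k$. By a smooth frequency cutoff, write $r=r_0+r_1$, where $r_0$ has bounded spectrum. By (S) and integration by parts, $r_1$ is smooth away from zero, and all its derivatives decrease faster than any power. Also $r_0=r_0*\chi$ for a Schwartz function $\chi$. Hence
$$a_k^2\le C\int r_0(t)^2(1+|t-k|)^{-4}dt+Ck^{-4}.$$
This tends to zero. Its sum over $k\le T$ is at most $C(1+\int_0^{2T}r^2)\le C'Tv_2(2T)$. ∎

### 6.2. Proof of (23)

It suffices to bound the covariance of $\mathbf 1\{M(A)\le u\}$ and $\mathbf 1\{M(B)\le u\}$, where $A=[0,t-2\ell)$ and $B$ is $[t-\ell,t)$ or $W_t$. Restrict both sets to a dyadic grid whose step $h$ will tend to zero.

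Let $P_z$ be the Gaussian law in which the covariances between $A$ and $B$ are multiplied by $z$. By the normal comparison identity [11, Ch. 4], the covariance equals
$$\int_0^1\sum_{s\in A,\,s'\in B}r(s-s')\,\pi_z(s,s')\,dz.$$
Here $\pi_z(s,s')$ is the density of $(X(s),X(s'))$ at $(u,u)$, multiplied by the conditional probability that all other values are at most $u$. That density is $\tilde O(p^2)$.

*General case.* Divide the blocks into cells of fixed length, so short that $\|X(s)-X(s_0)\|\le\varepsilon/2$ within a cell. For cells $K\subset A$ and $K'\subset B$, the sum of $\pi_z$ over $K\times K'$ is at most the density of $(M(K),M(K'))$ at $(u,u)$.

Choose one point in each cell, and let $y=(y_1,y_2)$ be the values of $X$ at these points. Regression gives $X=y_1e_1+y_2e_2+Z$, with $Z$ independent of $y$ and $\operatorname{Var}Z\le\varepsilon^2/4$. On $K$ we have $|e_1-1|\le\varepsilon$ and $|e_2|\le\varepsilon$, and symmetrically on $K'$.

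For fixed $Z$, the map $y\mapsto(M(K),M(K'))$ is the identity plus a map that is $2\varepsilon$-Lipschitz in the maximum norm. So it has a $2$-Lipschitz inverse. The preimage of $(u,u)$ lies within $4\varepsilon u+2\sup|Z|$ of $(u,u)$. The conditional density at $(u,u)$ is at most four times the density of $y$ at this preimage.

By Borell's inequality, $P(\sup|Z|>\varepsilon u)\le p^2$. Hence the joint density is $\tilde O(p^2)$, uniformly in $h$ and $z$. Summing over the cells proves (23).

*Twice differentiable case.* Let $D_s$ and $D_s^{(2)}$ be the central first and second difference quotients at an interior grid point $s$. If $X(s)$ is at least as large as its two neighbours, then $|D_s|\le h|D_s^{(2)}|/2$.

The vector $(X,X',X'')(0)$ is nondegenerate. By (1), shifts of any element of the Gaussian span tend weakly to zero. So for large $\ell$ and small $h$, the six variables $X,D,D^{(2)}$ at $s$ and $s'$ are uniformly nondegenerate under $P_z$.

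Condition on the two values of $X$ and the two values of $D^{(2)}$. The pair $(D_s,D_{s'})$ then has a bounded density, so $\pi_z(s,s')=\tilde O(h^2p^2)$. If one or both of the points are endpoints, the bound is $\tilde O(hp^2)$ or $\tilde O(p^2)$, respectively. Letting $h\to0$ gives $\tilde O\big(p^2(1+\int_0^T|r|)\big)$. ∎

### 6.3. Necessity in Theorem 3

Suppose that $d_2=0$ and that some $G$ has error $O(T^{-\gamma'})$, with $0<\gamma'\le1$. Put $\eta=\min(\gamma',\gamma_0)/5$, take $\varepsilon$ much smaller than $\eta$, and let $p=T^{-1-\eta}$.

Denote $\Sigma=\sum_{i\ne j}E\xi_i\xi_j$, where $0\le i,j<T$. The Bonferroni inequalities, (3) and (7) give
$$\log Q(T)=-T\theta+\tfrac12\big(\Sigma-(T\theta)^2\big)+\tilde O(T^{-3\eta}).$$
For $T_1=\lfloor T^{1-\eta}\rfloor$ they give $(T/T_1)\log Q(T_1)=-T\theta+\tilde O(T^{-3\eta})$. Relation (22) uses only the assumed rate, so it applies here and yields
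$$\Sigma-(T\theta)^2=\tilde O(T^{-3\eta}). \tag{26}$$

We now bound $\Sigma$ from below. The family $\{\Xi_0(a)\}$ is precompact in $L^2$, so its covariances with $X(t)$ tend to zero uniformly as $|t|\to\infty$. Thus, for $L$ large and $|s-t|\ge L-1$, conditioning on $X(s)=X(t)=u$ shifts the mean of $\Xi_s$ by at most $\varepsilon u$ and reduces its covariance. The two-point Rice formula then gives, as in (25),
$$0\le E(U_iU_j-\xi_i\xi_j)\le E(U_i-\xi_i)U_j+EU_i(U_j-\xi_j)=\tilde O(p^{2+\gamma_0}),\qquad|i-j|\ge L.$$

Next use the Hermite expansion of upcrossings [9]. Let $g_n(x,y)$ be the component of degree $n$ of $y_+$ times the Dirac mass at $x=u$. Let $k_n$ be the covariance function of $g_n(X(t),X'(t))$. Mehler's formula gives $\sum_n\varepsilon^nk_n(0)=\tilde O(p^2)$.

Increase $L$ so that the spans of $(X,X')(0)$ and $(X,X')(t)$ have correlation at most $\delta$ for $|t|\ge L-1$. For such $t$ we have $|k_n(t)|\le\delta^nk_n(0)$, and the two-point intensity of upcrossings equals $(p/2\pi)^2+\sum_{n\ge1}k_n(t)$. These are the only properties used in the proof of (15). The same argument therefore gives
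$$\sum_{|i-j|\ge L}EU_iU_j\ge\Big(\frac{Tp}{2\pi}\Big)^2+\Big\|\int_0^Tg_2(X,X')\,dt\Big\|^2-\tilde O(p).$$

Here
$$g_2(x,y)=\frac p{4\pi}\big[(u^2-1)(x^2-1)+y^2-1\big]+\frac{u\varphi(u)}2\,xy.$$
Since $2XX'=(X^2)'$, the integral of the last term has norm $\tilde O(p)$. For large $u$, the integral of the bracket has variance
$$2\int_0^T\!\!\int_0^T\big[(u^2-1)^2r^2+2(u^2-1)r'^2+r''^2\big](s-t)\,ds\,dt\ge T^2v_2(T/2).$$

As $d_2=0$, there are arbitrarily large $T$ with $v_2(T/2)\ge T^{-\varepsilon}$. Since $\theta\le p/2\pi$, for these $T$ we obtain $\Sigma-(T\theta)^2\ge T^{-2\eta-O(\varepsilon)}$. This contradicts (26). ∎
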